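# Exact estimates for bounded submartingales and the chord inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be the predictable part of a submartingale $X$ with $X_0=0$ and $0\le X_n\le 1$, and let $c_n(f)=\sup_X Ef(Y_n)$. For every $n\ge2$ we describe all possible laws of $Y_n$. This gives an exact recursion for $c_n(f)$, valid for every nonnegative Borel function $f$. For nonnegative, continuous, nondecreasing $f$ with $\int_0^\infty f(t)e^{-t}dt<\infty$, not necessarily convex, we characterize $c(f)=\lim_n c_n(f)$ and decide when it equals this integral. For the same functions we evaluate $\lim_n n(c(f)-c_n(f))\in[0,\infty]$.

## 1. Introduction

Let $G$ be the class of submartingales $X=(X_n,\mathcal F_n)_{n\ge0}$, on arbitrary filtered probability spaces, with $X_0=0$ and $0\le X_n\le1$. Write the Doob decomposition as
$$X_n=Y_n+M_n,\qquad Y_n=\sum_{j=1}^nE(X_j-X_{j-1}\mid\mathcal F_{j-1}).$$
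For a Borel function $f\ge0$ on $[0,\infty)$ and $y\ge0$, put
$$V_n(y)=\sup_{X\in G}Ef(y+Y_n),\qquad V=\lim_nV_n,\qquad c_n(f)=V_n(0),\qquad c(f)=V(0).\tag{1}$$
The sequence $V_n$ is nondecreasing, since $X$ may be frozen at any time. Throughout, $\xi$ is an exponential random variable with mean one.

For increasing convex $f$, processes with values in $\{0,1\}$ are extremal, and $c(f)=Ef(\xi)$. Both facts can fail without convexity. Let $X_1$ equal $1/2$ or $1$ with equal probabilities, and let $X_2=1$. Then $Y_2$ equals $5/4$ or $3/4$. For $f=2\cdot1_{[3/4,\infty)}+1_{[5/4,\infty)}$ we get $Ef(Y_2)=5/2$. Processes with values in $\{0,1\}$ give at most $\max_{0\le a\le1}[af(a)+(1-a)f(1+a)]=9/4$ at time $2$, and $Ef(\xi)<5/4$.

Galtchouk and Sonin [4] studied (1) for increasing convex $f$. Their main theorem states that $c(e^{\lambda x})$ equals $1/(1-\lambda)$ for $0<\lambda<1$ and is infinite for $\lambda\ge1$. It also gives $c(x^m)\le m^m$ for $m\ge1$, and an upper bound for $c(f)$ when $f'$ is concave.

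We regard the sharp limit $Ef(\xi)$ for convex $f$ as known. The bound $m!$ for integer moments is classical [2, Ch. VI]. Pemantle [9] proved the comparison with $\xi$ for total hazards, and Osękowski [8] proved related inequalities for sums of predictable projections. Gushchin [6] described the joint terminal laws of a nonnegative submartingale of class (D) and its compensator, with no restriction on the number of steps. For nondecreasing $X$ and $f=1_{[t,\infty)}$, $t>1$, a recent result of Storopoli [10, Theorem 9] gives the limit $e^{1-t}$ and shows that the deficit after $n$ steps has order $1/n$.

We solve the problem for each fixed $n$ and arbitrary $f$. For continuous nondecreasing $f$ we then find the exact constant in the deficit.

Let $\mathcal Z$ be the set of random variables $Z\ge0$ with $EZ\le1$ that take at most two values, these values differing by at most $1$. A *mesh* is a sequence $0=y_0\le y_1\le\dots\le y_k$ with steps $a_j=y_j-y_{j-1}\le1$. Put $\pi_j=\prod_{i=1}^j(1-a_i)$. An *elementary law of order $n\ge2$* is a measure
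$$\sum_{j=1}^k\pi_{j-1}a_j\,\delta_{y_j}+\pi_k\,\mathrm{Law}(y_k+Z),\qquad k=n-2,\quad Z\in\mathcal Z.\tag{2}$$
It has at most $n$ atoms.

**Theorem 1.**

*(a) Let $n\ge2$. A probability measure is the law of $Y_n$ for some $X\in G$ if and only if it is a mixture of elementary laws of order $n$.*

*(b) For every Borel function $f\ge0$, with the convention $0\cdot\infty=0$,*
$$V_2(y)=\sup_{Z\in\mathcal Z}Ef(y+Z),\qquad V_n(y)=\sup_{0\le a\le1}\,[af(y+a)+(1-a)V_{n-1}(y+a)],\quad n\ge3.\tag{3}$$

The recursion in (3) was obtained in [4] for increasing convex $f$. Theorem 1 shows that convexity matters only in the last two steps.

**Theorem 2.** *Let $f\ge0$ be continuous and nondecreasing. Then $c(f)<\infty$ if and only if $Ef(\xi)<\infty$. In that case the following hold.*

*(a) $V$ is the smallest function $U$ satisfying*
$$U(y)\ge\frac{z-y}{z+1-u}f(u)+\frac{y+1-u}{z+1-u}U(z),\qquad0\le y<z\le u\le y+1.\tag{4}$$
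*Let $y^*=\inf\{y:V(y)=f(y+1)\}\le\infty$. On $[0,y^*)$ the function $V$ is convex, has a locally Lipschitz derivative, and satisfies*
$$V'(y)=\min_{y\le u<y+1}\frac{V(y)-f(u)}{y+1-u}.\tag{5}$$

*(b) The equality $c(f)=Ef(\xi)$ holds if and only if*
$$f(y+s)\le(1-s)f(y)+sEf(y+\xi)\qquad\text{for all }y\ge0,\ 0\le s\le1.\tag{6}$$

Put $q=V''$ almost everywhere on $(0,y^*)$, and $q=0$ elsewhere. Let $S$ consist of $0$ and the closed support of the measure $q(y)\,dy$. Define
$$p(y)=\sup\Big\{\prod_{i=1}^l(1-t_i+t_{i-1})^+:\ l\ge1,\ 0=t_0\le\dots\le t_l=y,\ t_1,\dots,t_{l-1}\in S\Big\}.\tag{7}$$
In particular, $p(y)=e^{-y}$ if $[0,y]\subset S$.

**Theorem 3.** *Let $f\ge0$ be continuous and nondecreasing, with $Ef(\xi)<\infty$. Then, whether the right side is finite or infinite,*
$$\lim_{n\to\infty}n\,(c(f)-c_n(f))=\frac12\Big(\int_0^\infty\sqrt{p(y)q(y)}\,dy\Big)^2.\tag{8}$$

The three parts of the main theorem of [4] are refined as follows.

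**Corollary 1.**

*(a) For $f(x)=e^{\lambda x}$, as $n\to\infty$,*
$$c_n(f)=\begin{cases}\dfrac1{1-\lambda}-\dfrac{2\lambda^2+o(1)}{(1-\lambda)^3\,n},&0<\lambda<1,\\[2mm](1+o(1))\sqrt n,&\lambda=1,\\[1mm](C_\lambda+o(1))\,(e^{\lambda-1}/\lambda)^n,&\lambda>1,\end{cases}$$
*where $0<C_\lambda<\infty$.*

*(b) For $f(x)=x^m$, $m\ge1$, and every $n\ge1$,*
$$c_n(f)\le\Gamma(m+1)\,\frac{n^m\,\Gamma(n)}{\Gamma(n+m)}.$$

*(c) For every nondecreasing convex $f\ge0$ with $Ef(\xi)<\infty$,*
$$\lim_n n\,(Ef(\xi)-c_n(f))=\frac12\bigg(\int_0^\infty\Big(\int_{(y,\infty)}e^{-t}\,df'(t)\Big)^{1/2}dy\bigg)^2,$$
*where $f'$ is the right derivative.*

**Remark 1.** Condition (6) is strictly weaker than convexity. It holds for $f(x)=e^{x/2}+h(x)$ whenever $h\ge0$ is Lipschitz with constant $1/6$. Indeed, for $0<s\le1$,
$$\frac{f(y+s)-f(y)}s\le(\sqrt e-1)e^{y/2}+\frac16\le e^{y/2}-\frac16\le Ef(y+\xi)-f(y).$$

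The argument has three parts.

**A.** We construct functions $\Phi_n(t,y)$ from certain segments in the plane, called chords. The main step is the *chord inequality*
$$E\Phi_{n-1}(\eta,y)\le\Phi_n(E\eta,y)\qquad\text{for every random variable }\eta\in[y,y+1].\tag{9}$$
Theorem 1 then follows by the verification method of Dubins and Savage [3] and Burkholder [1].

**B.** As $n\to\infty$, the same geometry gives (4). Minimality of $V$ leads to equation (5).

**C.** The loss caused by a finite mesh is controlled by a weighted sum of Taylor remainders of $V$. Such remainders, with the Cauchy–Schwarz inequality, give the order $1/n$ in [10]. For the constant we adapt the point-density method of quantization theory [5]. Here the weight depends on the mesh, and we must identify its limit $p$.

Laws of a form similar to (2), with two exceptional terminal atoms, occur as the "block structures" of Koh and Sanguanmoo [7]. They arise there in information design on a time lattice, from a constraint on the mean residual time, with no limit on the number of blocks.

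Section 2 sets up the control problem, and Section 3 proves (9) and Theorem 1. Theorem 2 is proved in Section 4, and Theorem 3 and Corollary 1 in Section 5. Section 6 treats growing bounds and lists open problems.

## 2. The stochastic control problem

We parametrize $Z\in\mathcal Z$ by its values $u,v$ and the weight $\alpha\in[0,1]$ of $v$. The constraints are $0\le u\le v\le u+1$ and $(1-\alpha)u+\alpha v\le1$. Thus the elementary laws of order $n$ depend continuously on a parameter in a compact set.

**Lemma 1.** *Every mixture of elementary laws of order $n$ is the law of $Y_n$ for some $X\in G$.*

*Proof.* Up to time $k=n-2$ we use the chain of [4]. It takes values in $\{0,1\}$, the state $1$ is absorbing, and $P(X_j=1\mid X_{j-1}=0)=a_j$. If absorption occurs at time $j\le k$, then $Y_n=y_j$.

On $\{X_k=0\}$, reveal an independent copy of $Z$ at time $k+1$. Choose $\gamma\in[0,1]$ with $\gamma(1+u-EZ)=u$, and put
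$$X_{k+1}=\gamma(1+u-Z),\qquad X_{k+2}=X_{k+1}+Z-u.$$
Both values lie in $[0,1]$, and the last two increments of $Y$ are $u$ and $Z-u$. This gives (2). To obtain a mixture, draw the parameters at time $0$. ∎

In the rest of this section and in Lemmas 2 and 3, $f$ is continuous and may have either sign. Put
$$Tg(y)=\sup_{0\le a\le1}[af(y+a)+(1-a)g(y+a)],$$
$$U_1(y)=\max_{[y,y+1]}f,\qquad U_2(y)=\max_{Z\in\mathcal Z}Ef(y+Z),\qquad U_n=TU_{n-1}\quad(n\ge3).$$
These functions are continuous, and $f\le U_1\le U_2\le\cdots$. For $n\ge2$, $U_n(y)$ is the largest integral of $f(y+\cdot)$ against an elementary law of order $n$. Also $TU_1\le U_2$, because the law $a\delta_a+(1-a)\delta_v$ has mean at most $1$ when $a\le v\le a+1$.

For $n\ge2$, an *$(n,y)$-chord* is a segment, possibly a single point, whose left end is $(u,f(u))$ with $u\ge y$ and whose right end is one of the following:

- $(v,f(v))$ with $u\le v\le u+1$ (a chord of the *first kind*);
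- $(u+1,U_{n-1}(u))$ (a chord of the *second kind*).

For $t\ge y$, let $\Phi_n(t,y)$ be the greatest height of a point that lies on an $(n,y)$-chord and has abscissa at most $t$. Put $\Phi_1(t,y)=\max_{[y,t]}f$. By compactness the maxima are attained, and $\Phi_n$ is upper semicontinuous and locally bounded. It is nondecreasing in $n$ and $t$, and nonincreasing in $y$. Moreover,
$$\Phi_n(y+1,y)=U_n(y).\tag{10}$$
Indeed, for $n\ge2$ the chords of the first kind contribute $U_2(y)$. Those of the second kind have nonnegative slope, and contribute $TU_{n-1}(y)$ on writing $u=y+a$.

## 3. The chord inequality (9). The laws of $Y_n$

**Lemma 2.** *Let $n\ge2$ and $y\le u\le y+1$. Every point $(t,w)$ of the segment joining $A=(u,f(u))$ to $D=(y+1,U_{n-1}(y))$ satisfies $w\le\Phi_n(t,y)$.*

*Proof.* Call a point $(t,w)$ with $t\ge y$ *covered* if $w\le\Phi_n(t,y)$. A covered point stays covered when moved down or to the right. In particular, a triangle, possibly degenerate, is covered if its three sides are.

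We use induction on $n$. For $n=2$, choose $v\in[y,y+1]$ with $f(v)=U_1(y)$. The segment joining $A$ to $(v,f(v))$ is a chord, and $AD$ is obtained by moving its points to the right.

Let $n\ge3$. By (10), some $(n-1,y)$-chord $BC$ contains a point $D'$ with height $U_{n-1}(y)$ and abscissa at most $y+1$. It suffices to show that $AD'$ is covered. Write $B=(u',f(u'))$ for the left end and $C=(v',w')$ for the right end. The segment $BC$ is covered. So is $AB$, which is a chord of the first kind because $u,u'\in[y,y+1]$.

Suppose that $v'>u+1$. Then $u<u'\le u+1$, so $BC$ is an $(n-1,u)$-chord and has a point $C'$ with abscissa $u+1$. By (10), the height of $C'$ is at most $U_{n-1}(u)$. Hence $AC'$ lies on or below an $(n,y)$-chord of the second kind. The triangle $ABC'$ is therefore covered. It contains $AD'$, since $D'\in BC'$.

Suppose that $v'\le u+1$. If $BC$ is of the first kind, so is $AC$, because $|v'-u|\le1$. If $BC$ is of the second kind, then $C=(u'+1,U_{n-2}(u'))$ and $u'\le u\le u'+1$. By the induction hypothesis, the points of $AC$ then satisfy $w\le\Phi_{n-1}(t,u')\le\Phi_n(t,y)$. In both cases the triangle $ABC$ is covered, and it contains $AD'$. ∎

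**Lemma 3.** *Inequality (9) holds for all $n\ge2$ and $y\ge0$.*

*Proof.* Let $Q$ be the convex hull of $D=(y+1,U_{n-1}(y))$ and the graph of $f$ over $[y,y+1]$. For $t\in[y,y+1]$, let $\psi(t)$ be the greatest height of a point of $Q$ with abscissa at most $t$. The function $\psi$ is concave and nondecreasing. By Jensen's inequality, it suffices to prove that
$$\Phi_{n-1}(t,y)\le\psi(t)\le\Phi_n(t,y).$$

The left inequality is clear for $n=2$. For $n\ge3$, consider the part of an $(n-1,y)$-chord lying over $[y,y+1]$. Each of its ends is on the graph of $f$ or, by (10), lies at or vertically below $D$. Hence this part lies under $\psi$.

A point defining $\psi(t)$ is a boundary point of the compact convex planar set $Q$. It therefore lies on a segment joining two extreme points of $Q$, which may coincide. Such a segment is a chord of the first kind or is contained in a segment from Lemma 2. This proves the right inequality. ∎

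*Proof of Theorem 1.* Let $X\in G$, and first let $f$ be continuous. The process $W_j=1-M_j=Y_j+1-X_j$ is a martingale with $W_0=1$ and $Y_j\le W_j\le Y_j+1$. Since $Y_j$ is $\mathcal F_{j-1}$-measurable, we may apply (9) to the conditional law of $W_j$. For $1\le j\le n-1$ this gives
$$E\big(\Phi_{n-j}(W_j,Y_j)\mid\mathcal F_{j-1}\big)\le\Phi_{n-j+1}(W_{j-1},Y_j)\le\Phi_{n-j+1}(W_{j-1},Y_{j-1}).$$
Also $Y_{n-1}\le Y_n\le E(W_n\mid\mathcal F_{n-1})=W_{n-1}$. Therefore
$$Ef(Y_n)\le E\Phi_1(W_{n-1},Y_{n-1})\le\Phi_n(1,0)=U_n(0).$$

The mixtures of elementary laws of order $n$ form a weakly compact convex set of measures on $[0,n]$. We have shown that no continuous function separates the law of $Y_n$ from this set. By the Hahn–Banach theorem, that law belongs to the set. Together with Lemma 1, this proves (a).

By (a), for Borel $f\ge0$ the supremum in (1) may be taken over elementary laws. Splitting off the first step in (2) gives (b). ∎

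## 4. From the recursion (3) to the differential equation (5)

In Sections 4 and 5, $f\ge0$ is continuous and nondecreasing. In particular, $V_n=U_n$. Call a finite function $U$ *excessive* if it satisfies (4). Put
$$\varphi_u(y)=\frac{U(y)-f(u)}{y+1-u},\qquad y\ge0,\quad u-1<y\le u.$$
The right side of (4) is $f(u)+(y+1-u)\varphi_u(z)$. Thus $U$ is excessive exactly when $U(y)\ge f(y+1)$ for all $y$ and every $\varphi_u$ is nonincreasing. For $U\in C^1$ this is equivalent to
$$f(u)\le U(y)+(u-y-1)U'(y),\qquad0\le y\le u\le y+1.\tag{11}$$

**Proposition 1.** *$V$ satisfies (4), and $V\le U$ for every excessive $U$. Moreover,*
$$Ef(y+\xi)\le V(y)\le Ef(y+1+\xi).$$

*Proof.* By Lemma 2, the right side of (4) with $V_{n-1}$ in place of $U$ is at most $\Phi_n(y+1,z)\le V_n(y)$. Letting $n\to\infty$ proves the first assertion.

Let $U$ be excessive. Since $f$ is nondecreasing, we may assume that $EZ=1$ in the formula for $V_2$. Then $Ef(y+Z)$ equals $f(y+1)$, or equals the right side of (4) with $f(z+1)$ in place of $U(z)$. In the latter case $u<y+1$ and $z+1$ are the two values of $y+Z$. Hence $V_2\le U$. Taking $u=z$ in (4) gives $TU\le U$, so $V_n\le U$ for all $n$.

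If $U(y)=Ef(y+1+\xi)$ is finite, then $U'(y)=U(y)-f(y+1)\ge0$, and (11) holds. This gives the upper bound. The laws (2) with $a_j=k^{-1/2}$ and $Z=0$ converge weakly to the law of $\xi$ as $k\to\infty$. This gives the lower bound. ∎

Assume now that $Ef(\xi)<\infty$. The function $V$ is nondecreasing. By (4) with $u=z$, we have $V(z)-V(y)\le(z-y)V(z)$ for $0<z-y\le1$. Hence $V$ is locally Lipschitz, and (11) holds with $U=V$ for almost every $y$. Put $\sigma=\sup S\le y^*$. A *gap* is a bounded component of $[0,\infty)\setminus S$.

**Proposition 2.**

*(a) On $[0,y^*)$ the function $V$ is continuously differentiable and satisfies (5). There $V'>0$, and*
$$0\le V'(z)-V'(y)\le V(z)-V(y)\qquad\text{for }y<z.\tag{12}$$

*(b) $V-V'=f$ on $S\setminus\{0\}$. At a finite $y^*$ we use the left derivative, which exists by (12).*

*(c) Every gap has length less than $1$. If $\sigma<\infty$, then $V(\sigma)=V_2(\sigma)$.*

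*Proof.* (a) In the region $w>f(y+1)$ put
$$H(y,w)=\min_{0<x\le1}\frac{w-f(y+1-x)}x>0.$$
Locally the minimizing $x$ is bounded away from $0$. Hence $H$ is continuous, and locally Lipschitz in $w$.

Fix $z\in(0,y^*)$. Solve $U'=H(y,U)$, $U(z)=V(z)$, on a short interval $[z-\varepsilon,z]$. Since $V'\le H(y,V)$ almost everywhere, Gronwall's inequality gives $U\le V$ on this interval. Extend $U$ by $V$ outside it. Each $\varphi_u$ is then nonincreasing on each of the three pieces, is continuous at $z$, and can only jump down at $z-\varepsilon$. Also $U\ge f(\cdot+1)$. So $U$ is excessive, and $U=V$ by Proposition 1.

Thus the left derivative of $V$ is the continuous function $H(z,V(z))$. Since $V$ is locally Lipschitz, it is $C^1$ on $[0,y^*)$ and satisfies (5).

Let $u(y)$ be a minimizer in (5), and put
$$\ell_y(u)=V(y)+(u-y-1)V'(y).$$
Then $\ell_y\ge f$ on $[y,y+1]$, with equality at $u(y)$. On a compact subinterval of $[0,y^*)$ we have $u(z)\le z+1-\delta$ for some $\delta>0$. For $z-\delta<y<z$, inequality (4) with $u=u(z)$ reads
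$$V(y)\ge V(z)-(z-y)V'(z).$$
Consequently the quotient $(V(z)-V(y))/(z-y)$ is nondecreasing in $z\in(y,y+\delta)$, and it lies between $V'(y)$ and $V'(z)$. Hence $V'$ is nondecreasing.

It remains to prove the right inequality in (12) when $V'(y)<V'(z)$. Convexity gives $\ell_z(y+1)\le\ell_y(y+1)$. Since $\ell_z$ has the larger slope, $\ell_z(u(y))<\ell_y(u(y))=f(u(y))$. But $\ell_z\ge f$ on $[z,z+1]$, so $u(y)<z$. Therefore
$$V(y)-V'(y)=\ell_y(y)\le f(u(y))\le f(z)\le\ell_z(z)=V(z)-V'(z).\tag{13}$$

(b) Arbitrarily near any point of $S\setminus\{0\}$ there are $y<z<y^*$ with $V'(y)<V'(z)$. Pass to the limit in (13).

(c) Suppose that $V$ is affine on $[y,z]\subset[0,y^*)$, where $y<z$. Then
$$z\le u(z)<y+1.\tag{14}$$
Otherwise $t=u(z)-1$ would lie in $[y,z)$ and satisfy $f(t+1)=\ell_z(t+1)=V(t)$, contrary to $t<y^*$. The right end of a gap is smaller than $y^*$, because $q$ vanishes almost everywhere on the gap and beyond $y^*$. So (14) proves the first assertion.

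Let $\sigma<\infty$. If $\sigma=y^*$, then $V(\sigma)=f(\sigma+1)\le V_2(\sigma)$. If $\sigma<y^*$, then $V$ is affine on $[\sigma,y^*)$, and (14) gives $y^*\le\sigma+1$. All the lines $\ell_z$, $\sigma\le z<y^*$, coincide. This line meets the graph of $f$ at $y^*+1$. It also meets the graph at a limit point $u\in[y^*,\sigma+1]$ of $u(z)$ as $z\uparrow y^*$. The resulting chord of the first kind passes through $(\sigma+1,V(\sigma))$, so again $V(\sigma)\le V_2(\sigma)$. The reverse inequality always holds. ∎

*Proof of Theorem 2.* The finiteness criterion and (a) follow from Propositions 1 and 2.

For (b), put $U(y)=Ef(y+\xi)$. Then $U\le V$ and $U'=U-f$. Condition (6) is exactly (11) for this $U$, so it is equivalent to $U=V$. Since $V'\le V-f$ almost everywhere, the nonnegative function $e^{-y}(V-U)$ is nonincreasing. Hence $U=V$ if and only if $U(0)=V(0)$. ∎

## 5. The asymptotic solution of the recursion (3)

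We continue to assume that $Ef(\xi)<\infty$. Let $d_u(y,z)\ge0$ be the left side of (4) minus its right side, for $U=V$. From now on $\varphi_u$ is also formed with $U=V$.

**Lemma 4.** *For $0\le y<z\le u\le y+1$,*
$$d_u(y,z)\ge\int_y^z(s-y)q(s)\,ds,$$
*with equality if $u=z\in S$. Moreover, $V>V_2$ on $[0,\sigma)$.*

*Proof.* The inequality is clear if $y\ge y^*$. Otherwise take $y<t<\min(z,y^*)$. Since $\varphi_u(z)\le\varphi_u(t)$ and $V'(t)\le\varphi_u(t)$,
$$d_u(y,z)\ge V(y)-V(t)+(t-y)\varphi_u(t)\ge V(y)-V(t)+(t-y)V'(t)=\int_y^t(s-y)q(s)\,ds.$$
Let $t\uparrow\min(z,y^*)$. If $u=z\in S$, then $d_z(y,z)=V(y)-V(z)+(z-y)V'(z)$ by Proposition 2(b). This gives equality.

Let $y<\sigma$, so that $f(y+1)<V(y)$. As in the proof of Proposition 1, the attained maximum $V_2(y)$ is either $f(y+1)$ or
$$V(y)-d_u(y,z)-\frac{y+1-u}{z+1-u}\,\big(V(z)-f(z+1)\big)$$
with $y<z\le u<y+1$. If $z<y^*$, the last subtracted term is positive. If $z\ge y^*$, then $d_u(y,z)\ge\int_y^\sigma(s-y)q(s)\,ds>0$. ∎

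Define the *loss* of a mesh by
$$L=V(0)-\sum_{j=1}^k\pi_{j-1}a_jf(y_j)-\pi_kV_2(y_k).$$
By Theorem 1, $L_n:=c(f)-c_n(f)$ is the least loss of a mesh with $k\le n-2$. For $y_j\le s<y_{j+1}$ put $\pi(s)=\pi_j$ and $\theta(s)=s-y_j$. Telescoping, with zero steps omitted, and applying Lemma 4, we get
$$L=\sum_{j=1}^k\pi_{j-1}d_{y_j}(y_{j-1},y_j)+\pi_k(V-V_2)(y_k)\ \ge\ \int_0^{y_k}\pi\theta q\,ds+\pi_k(V-V_2)(y_k).\tag{15}$$
Equality holds if the mesh lies in $S$. Write $\rho=pq$ and $I=\int_0^\infty\sqrt\rho\,ds$. We shall use the fact that inserting a point into a partition cannot decrease the product in (7).

**Proposition 3.** $\liminf_n nL_n\ge I^2/2$.

*Proof.* We may assume that $\sigma>0$. Fix $0<R<\sigma$. For each $n$ take an optimal mesh, and denote its functions by $\pi^{(n)}$ and $\theta^{(n)}$. Recall that $L_n\to0$.

*Step 1: the meshes pass $R$.* By Proposition 2(c), the interval $(y,y+1)$ meets $S$ for every $y\in[0,R]$. By this fact, Lemma 4 and compactness, there is $\varepsilon\in(0,1)$ such that
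$$\int_y^{y+1-\varepsilon}(s-y)q(s)\,ds\ge\varepsilon,\qquad V(y)-V_2(y)\ge\varepsilon\qquad(0\le y\le R).$$
Let $j$ be the first index for which $j=k$, or $a_{j+1}>1-\varepsilon$, or $y_{j+1}>R$. Then $y_j\le R$. Since $1-a\ge e^{-a/\varepsilon}$ for $0\le a\le1-\varepsilon$, we have $\pi_j\ge e^{-R/\varepsilon}$.

In the first two cases (15) gives $L_n\ge\varepsilon e^{-R/\varepsilon}$, which is false for large $n$. So for large $n$ the mesh passes $R$, we have $\pi^{(n)}\ge e^{-R/\varepsilon}$ on $[0,R]$, and
$$L_n\ge\int_0^R\pi^{(n)}\theta^{(n)}q\,ds.\tag{16}$$

*Step 2: the limiting weight.* It follows that $\int_0^R\theta^{(n)}q\,ds\to0$. Hence the distance from each $t\in S\cap(0,R)$ to the $n$th mesh tends to zero. Indeed, if a small interval $(t-\delta,t+\delta)$ contains no mesh point, that integral is at least $\int_{t-\delta}^{t+\delta}(s-t+\delta)q(s)\,ds>0$.

Take $s\in(0,R)$ and a partition of $[0,s]$ allowed in (7), without repeated points. Approximate its interior points by mesh points, and insert the other mesh points lying in $[0,s]$. The resulting product is $\pi^{(n)}(s)(1-\theta^{(n)}(s))$. Thus
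$$\liminf_n\pi^{(n)}(s)\ge p(s).$$

*Step 3: counting the mesh points.* Fix $\beta<\int_0^R\sqrt\rho\,ds$. By monotone convergence, $\int_0^R\inf_{n\ge n_0}(\pi^{(n)}q)^{1/2}ds>\beta$ for some $n_0$. Approximate this integrand from below by a simple function, and use inner regularity of Lebesgue measure $|\cdot|$. We obtain disjoint compact sets $K_1,\dots,K_\nu\subset[0,R]$ and numbers $\gamma_i\ge0$ such that
$$\pi^{(n)}q\ge\gamma_i^2\ \text{ on }K_i\ \text{ for }n\ge n_0,\qquad\sum_i\gamma_i|K_i|>\beta.$$

Choose $\delta>0$ so that the closed $\delta$-neighborhoods of the $K_i$ are disjoint. Let $n_i$ be $R/\delta$ plus the number of mesh points in the $i$th neighborhood. Then $\sum_i n_i\le n+\nu R/\delta$. For every $t>0$,
$$|\{s\in K_i:\theta^{(n)}(s)\le t\}|\le n_it.$$
For $t\le\delta$ this holds because each mesh point accounts for an interval of length $t$. For $t>\delta$ the right side exceeds $R$. Consequently
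$$\int_{K_i}\theta^{(n)}ds\ge\int_0^\infty(|K_i|-n_it)^+dt=\frac{|K_i|^2}{2n_i}.$$
By (16) and the Cauchy–Schwarz inequality,
$$L_n\ge\sum_i\frac{\gamma_i^2|K_i|^2}{2n_i}\ge\frac{\big(\sum_i\gamma_i|K_i|\big)^2}{2(n+\nu R/\delta)}.$$
Multiply by $n$ and let $n\to\infty$. Then let $\beta\uparrow\int_0^R\sqrt\rho\,ds$, and finally $R\uparrow\sigma$. ∎

**Proposition 4.** $\limsup_n nL_n\le I^2/2$.

*Proof.* We may assume that $I<\infty$.

*Step 1: a monotone majorant.* We claim that $\rho\le r$ almost everywhere for some bounded nonincreasing $r$ with $\int_0^\infty\sqrt r\,ds<\infty$. If $\sigma<\infty$, this holds because $\rho$ is essentially bounded and has bounded support.

If $\sigma=\infty$, take $r=pV'$. By (12), $q\le V'$. Hence $\rho\le r$, and $g(y)=(e^{-y}V'(y))^{1/2}$ is nonincreasing. Inserting $y$ into a partition of $[0,z]$, where $z>y$, shows that $p(z)\le p(y)e^{y-z}$. Thus $e^yp(y)$ is nonincreasing and at most $1$, and $r=e^ypg^2$ is nonincreasing. Almost everywhere,
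$$g=\frac{q}{V'}\,g-2g'\le\sqrt{e^{-y}q}-2g'.$$
Multiplying by $\sqrt{e^yp}\le1$ gives $\sqrt r\le\sqrt\rho-2g'$. So $\int_0^\infty\sqrt r\,ds\le I+2g(0)$, and the claim is proved. Monotonicity of $r$ now also gives $r(y)=O(y^{-2})$.

*Step 2: a grid.* Fix $0<\delta<1$ and put
$$J_i=[i\delta,(i+1)\delta),\qquad h_i=\Big(\delta\int_{J_i}\rho\,ds\Big)^{1/2},\qquad I_\delta=\sum_{i\ge0}h_i.$$
Then $I_\delta=\int_0^\infty\sqrt{\rho_\delta}\,ds$, where $\rho_\delta$ equals the average of $\rho$ on each $J_i$. We have $\rho_\delta(s)\le r((s-1)^+)$, and $\rho_\delta\to\rho$ almost everywhere as $\delta\to0$. Hence $I_\delta<\infty$ and $I_\delta\to I$.

For a positive integer $N$, divide each $J_i$ into $\lfloor Nh_i\rfloor+1$ equal parts. Let $\vartheta_N(s)<\delta$ be the distance from $s$ to the last division point not exceeding $s$. The quantity $N\int_{J_i}\vartheta_N\rho\,ds$ is at most $h_i$. It tends to $h_i/2$, because for $h_i>0$ the bounded sawtooth functions $N\vartheta_N$ converge weak-star in $L^\infty(J_i)$ to $\delta/(2h_i)$. By dominated convergence,
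$$N\int_0^\infty\vartheta_N\rho\,ds\to I_\delta/2.\tag{17}$$

*Step 3: a mesh in $S$.* Put $R_N=\sigma$ if $\sigma<\infty$. Otherwise choose $R_N\in S\cap[N^{3/4},N^{3/4}+1]$. Replace each division point $t\le R_N$ by $\min(S\cap[t,\infty))$. Add the point $R_N$. For each integer $i\in[0,R_N]$, also add the nearest points of $S$ on both sides of $i$, allowing $i$ itself.

Two consecutive points either lie in one interval $[i,i+1]$ or are the ends of a gap. So we have a mesh in $S$ that ends at $R_N$ and has $k\le NI_\delta+O(N^{3/4})$ steps.

For $s\in S\cap[0,R_N)$ we have $\theta(s)\le\vartheta_N(s)<\delta$. By (7), $\pi(s)(1-\theta(s))\le p(s)$ and $\pi_k\le p(R_N)$. If $\sigma<\infty$, the last term of (15) vanishes by Proposition 2(c). If $\sigma=\infty$, Proposition 2(b) shows that it is at most
$$p(R_N)\,(V-f)(R_N)=r(R_N)=O(N^{-3/2}).$$
Since $q=0$ almost everywhere off $S$, equality in (15) and relation (17) give
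$$L\le\frac{I_\delta+o(1)}{2(1-\delta)N}.$$
Take $N=\lfloor n/(I_\delta+\delta)\rfloor$. Then $k\le n-2$ for large $n$, and so
$$\limsup_n nL_n\le\frac{I_\delta(I_\delta+\delta)}{2(1-\delta)}.$$
Let $\delta\to0$. ∎

*Proof of Theorem 3.* Combine Propositions 3 and 4. ∎

*Proof of Corollary 1.* (c) Convexity and the inequality $f(y+1)\le Ef(y+\xi)$ give (6). Thus $V(y)=Ef(y+\xi)$, and almost everywhere
$$V''(y)=e^y\int_{(y,\infty)}e^{-t}\,df'(t).$$
By the equality case of Jensen's inequality, $V(y)=f(y+1)$ exactly when this integral vanishes. Hence $S\supset[0,y^*)$ and $p(y)=e^{-y}$ on that interval, while the integral is zero beyond $y^*$. Now apply (8).

(a) For $\lambda<1$, the inner integral in (c) is $\lambda^2e^{-(1-\lambda)y}/(1-\lambda)$. This gives the first line.

Let $\lambda\ge1$, $\kappa=e^{\lambda-1}/\lambda$ and $v_n=c_n(f)-1$. Then $v_n\ge e^\lambda-1>\lambda$, and $v_n\to\infty$ by Theorem 2. Since $V_n(y)=e^{\lambda y}c_n(f)$, formula (3) gives, for $n\ge2$,
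$$c_{n+1}(f)=\max_{0\le a\le1}e^{\lambda a}(1+(1-a)v_n).$$
The maximum is attained at $a=1+1/v_n-1/\lambda\in(0,1)$. Therefore
$$v_{n+1}=\kappa v_ne^{\lambda/v_n}-1.$$
If $\lambda=1$, then $v_{n+1}^2-v_n^2\to1$, so $v_n\sim\sqrt n$. If $\lambda>1$, then $\kappa>1$ and $v_{n+1}-\kappa v_n$ is positive and bounded. So $\kappa^{-n}v_n$ increases to a finite positive limit.

(b) For nondecreasing convex $f$ the recursion in (3) also holds for $n=2$. Indeed, moving the right end of a chord of the first kind to $(u+1,f(u+1))$ can only raise it.

Put $e_n(t)=\sup_GE(Y_n-t)^+$. Then $e_1(t)=(1-t)^+$, $e_n(t)=1-t$ for $t\le0$, and
$$e_n(t)=\sup_{0\le a\le1}\,[a(a-t)^++(1-a)e_{n-1}(t-a)],\qquad n\ge2.$$
We claim that $e_n(t)\le((1-t/n)^+)^n$ for $t\ge0$. If $a>t$, the bracket equals $1-t$, and Bernoulli's inequality applies. If $a\le t$, the claim follows from the induction hypothesis and the arithmetic–geometric mean inequality.

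The bound equals $E(\zeta_n-t)^+$, where $\zeta_n\in[0,n]$ and $P(\zeta_n>t)=(1-t/n)^{n-1}$ for $0\le t<n$. A nondecreasing convex function is a constant plus a positive mixture of the functions $(x-t)^+$, $t\ge0$. Hence $c_n(f)\le Ef(\zeta_n)$ for all such $f$. Finally, $E\zeta_n^m=n^m\Gamma(n)\Gamma(m+1)/\Gamma(n+m)$. ∎

## 6. Solved and open problems

Problem 2 of [4] asks for the precise value of $c(f)$ for powers and for convex functions with concave derivative. The value is $Ef(\xi)$, as discussed in Section 1. Formula (3) and Corollary 1 add the value at each horizon and the first correction term.

Problem 3 of [4] concerns submartingales that are allowed to grow. The following statement answers it for a class of deterministic bounds that includes all polynomial ones.

**Proposition 5.** *Let $0<b_1\le b_2\le\cdots$, and take suprema over submartingales with $X_0=0$ and $0\le X_j\le b_j$. Then $\sup Ef(Y_n/b_n)\to c(f)$ for every continuous $f\ge0$ if and only if $b_{n-1}/b_n\to1$.*

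*Proof.* By scaling, the supremum is at most $c(f)$. Suppose that $b_{n-1}/b_n\to1$, and fix $k$ and $X'\in G$. Keep $X$ at zero until time $n-k$, and then run $b_{n-k}X'$. Then $Y_n/b_n=(b_{n-k}/b_n)Y'_k\to Y'_k$. By Fatou's lemma, the lower limit of the suprema is at least $c_k(f)$, for every $k$.

Conversely, take $f(x)=x^2$, so that $c(f)=2$. Put $\Delta Y_j=Y_j-Y_{j-1}$. We have
$$Y_n^2=\sum_{j=1}^n\big[2\Delta Y_j(Y_n-Y_{j-1})-(\Delta Y_j)^2\big],\qquad E(Y_n-Y_{j-1}\mid\mathcal F_{j-1})\le b_n.$$
Hence $EY_n^2\le2b_nEY_n-(E\Delta Y_n)^2$, while $EY_n\le b_n$. If $EY_n^2/b_n^2\to2$ along a sequence of processes, then $EY_n/b_n\to1$ and $E\Delta Y_n/b_n\to0$. Since $EY_n\le b_{n-1}+E\Delta Y_n$, it follows that $b_{n-1}/b_n\to1$. ∎

We leave two questions open.

**Problem 1.** Describe the laws of $Y_n$ under arbitrary time-dependent bounds $0\le X_j\le b_j$.

**Problem 2.** Find the growth of $c_n(f)$ for general nondecreasing $f$ with $Ef(\xi)=\infty$. Corollary 1(a) does this only for exponential functions.
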